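# A Short Convergence Proof for Two-Layered Forgetting RLS Identification, with a Corrected Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsuruhara and Ito combine directional forgetting, with factor $\mu\in[0,1)$, and exponentially forgetting recursive least squares, with factor $\lambda\in(0,1)$. Their main theorem states that, for a noise-free model with constant parameters, finite excitation (FE) gives global exponential convergence for every $\lambda$. However, the proof imports a matrix bound from an algorithm with a dead zone, and their algorithm has none. This paper gives a self-contained proof from one completed square and one error identity. Under FE, the error decays like $\lambda^k$ for every $\lambda$ if the dead zone is restored, or if the nonzero regressors are bounded away from zero. Without either provision the statement is false: FE alone guarantees exponential convergence exactly when $\lambda<(1-\mu)^2$.

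## 1. INTRODUCTION

Recursive least squares (RLS) with exponential forgetting (EF) converges exponentially under persistent excitation (PE) (Johnstone et al., 1982). Without PE, its covariance matrix may diverge. The directional forgetting (DF) algorithm of Cao and Schwartz (2000) prevents this by discounting only a rank-one part of the stored information. It also has a dead zone: nothing is forgotten when the norm of the regressor is below a threshold (see also the account in Lai and Bernstein, 2023).

Methods that reuse past data, such as concurrent learning (Chowdhary and Johnson, 2010), aim at convergence under finite excitation (FE). In this spirit, Tsuruhara and Ito (2025) generate an augmented regressor matrix by DF and pass it to EF-RLS. Their convergence proof has four stages:

1. Two-sided bounds on the augmented matrix are quoted from Cao and Schwartz.
2. The augmented matrix is shown to be PE.
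3. Two-sided bounds on the information matrix are obtained by summing over windows.
4. A Lyapunov function gives the rate $\sqrt\lambda$.

The closest other work treats the layers separately. For the inner layer, Lai and Bernstein (2024, Theorem 3) give explicit DF bounds, also for vector measurements, when the initial matrix is positive definite and small samples are discarded. For the outer layer, Goel et al. (2020, Theorem 7) replace the Lyapunov function by an exact error formula, which they combine with window estimates under PE. We use their formula. In continuous time, Ogri et al. (2026) prove DF bounds under FE together with PE on a fixed subspace, and note that earlier work left the latter assumption unstated.

In this paper, the inner layer is handled by completing one square and applying Pythagoras' theorem. This gives a lower bound on the augmented matrix, and the error formula needs that bound at one time step only. The convergence proof therefore uses no upper bound, PE window, Lyapunov function or external theorem. It also improves the rate from $\sqrt\lambda$ to $\lambda$.

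The literal statement of Tsuruhara and Ito cannot be proved, because it fails for the free response of a first-order plant (Section 5). We prove it, with unchanged hypotheses, for all pairs $(\lambda,\mu)$ for which it is true, namely $\lambda<(1-\mu)^2$. We also prove its conclusion for every $\lambda\in(0,1)$ under FE when the dead zone is restored or the nonzero regressors are bounded away from zero.

## 2. Problem Formulation and Preliminaries

The data satisfy
$$
y(k+1)=\phi^T(k)\theta,\qquad k\ge0, \tag{1}
$$
where $\phi(k)\in\mathbb R^n$ is a given regressor sequence and $\theta\in\mathbb R^n$ is constant. The estimate is $\hat\theta(k)$ and its error is $\tilde\theta(k)=\hat\theta(k)-\theta$. We write
$$
m(k)=\sqrt{1+\|\phi(k)\|^2},\qquad \psi(k)=\phi(k)/m(k),
$$
so that $\|\psi(k)\|<1$. Norms are Euclidean, and inequalities between symmetric matrices refer to their quadratic forms.

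**Problem Formulation.** The main theorem of Tsuruhara and Ito (2025), the last theorem of their Section 4, asserts that FE makes the estimator of Section 3 converge globally exponentially for every $\lambda\in(0,1)$. The aim is to settle this assertion by a direct argument.

**Definition 1.** A bounded regressor is *FE* if there are integers $\sigma\ge0$, $\delta>0$ and a number $\alpha>0$ with
$$
\sum_{k=\sigma}^{\sigma+\delta}\phi(k)\phi^T(k)\ge\alpha I. \tag{2}
$$
It is *PE* if (2) holds for all $\sigma\ge0$ with the same $\delta$ and $\alpha$.

**Definition 2.** The error *converges globally exponentially with rate* $\rho\in(0,1)$ if there is a constant $C$ such that $\|\tilde\theta(k)\|\le C\rho^k\|\tilde\theta(0)\|$ for all $k\ge0$ and all $\hat\theta(0)$.

## 3. The two layers

### 3.1 Augmented regressor matrix

Fix the inner forgetting factor $\mu\in[0,1)$. A gain $\mu_k$ lets us write both branches of the original algorithm as one update.

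**Algorithm 1** (Tsuruhara and Ito, 2025).

- **Step 1.** Start from $\Omega(0)=0$ and $M(0)=0$.
- **Step 2.** Put $\mu_k=0$ if $\phi(k)=0$ or if adding $\psi(k)\psi^T(k)$ raises the rank of $\Omega(k)$. Otherwise put $\mu_k=\mu$.
- **Step 3.** With $\Omega=\Omega(k)$ and $\psi=\psi(k)$, compute
$$
\begin{aligned}
\Omega(k+1)&=\Omega-\mu_k\frac{\Omega\psi\psi^T}{\psi^T\Omega\psi}\,\Omega+\psi\psi^T,\\
M(k+1)&=M(k)-\mu_k\frac{\Omega\psi\psi^T}{\psi^T\Omega\psi}\,M(k)+\psi\,\frac{y(k+1)}{m(k)}.
\end{aligned} \tag{3}
$$
Then advance $k$ and return to Step 2.

A quotient with denominator zero is read as zero. This settles the case $\phi(k)=0$, which the original leaves undefined.

Unless we specify the unmodified algorithm, the results below allow Step 2 to be replaced by any gain sequence $\mu_k\in[0,\mu]$ that does not depend on $\hat\theta$. Since $y(k+1)/m(k)=\psi^T(k)\theta$, induction in (3) shows that $\Omega(k)$ is symmetric and
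$$
M(k)=\Omega(k)\theta. \tag{4}
$$

**Lemma 1.** For every $k$, we have $\Omega(k)\ge0$, and:

(a) $\Omega(k+1)\ge(1-\mu)\Omega(k)+\psi(k)\psi^T(k)$.

(b) If $a>0$, $\Omega(k)\ge aI$ and $\|\psi(k)\|^2\ge a\mu_k$, then $\Omega(k+1)\ge aI$.

**Proof.** Suppose that $\Omega=\Omega(k)\ge0$, as is the case for $k=0$. For $x\in\mathbb R^n$, put
$$
z=x-\frac{\psi^T\Omega x}{\psi^T\Omega\psi}\,\psi,
\qquad\text{so that}\qquad
z^T\Omega z=x^T\Omega x-\frac{(\psi^T\Omega x)^2}{\psi^T\Omega\psi}.
$$
Then (3) reads
$$
x^T\Omega(k+1)x=(1-\mu_k)\,x^T\Omega x+\mu_k\,z^T\Omega z+(\psi^Tx)^2. \tag{5}
$$
Dropping the middle term gives (a), and hence $\Omega(k+1)\ge0$.

For (b), write $x=x_\parallel+x_\perp$, with $x_\parallel$ a multiple of $\psi$ and $x_\perp$ orthogonal to $\psi$. Since $z-x$ is a multiple of $\psi$, we have $\|z\|\ge\|x_\perp\|$. Also, $(\psi^Tx)^2=\|\psi\|^2\|x_\parallel\|^2$. Thus the right-hand side of (5) is at least
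$$
(1-\mu_k)a\|x\|^2+\mu_ka\|x_\perp\|^2+\mu_ka\|x_\parallel\|^2=a\|x\|^2. \qquad\blacksquare
$$

A lower bound can therefore deteriorate only at steps that forget while the regressor is small. The next theorem counts these steps.

**Theorem 1.** Under FE, there is a first time $k_e$ with $\Omega(k_e)>0$. Take any $a>0$ with $\Omega(k_e)\ge aI$. Let $\nu(k)$ be the number of indices $i$ with $k_e\le i<k$ and $\|\psi(i)\|^2<a\mu_i$. Then
$$
\Omega(k)\ge a(1-\mu)^{\nu(k)}I,\qquad k\ge k_e. \tag{6}
$$

**Proof.** By (2), the vectors $\psi(\sigma),\dots,\psi(\sigma+\delta)$ span $\mathbb R^n$. Iterating Lemma 1(a) gives
$$
\Omega(\sigma+\delta+1)\ge(1-\mu)^{\delta}\sum_{i=\sigma}^{\sigma+\delta}\psi(i)\psi^T(i)>0, \tag{7}
$$
so $k_e$ exists. Now (6) follows by induction. At a counted index, use Lemma 1(a). At any other index, use Lemma 1(b) with the constant $a(1-\mu)^{\nu(k)}\le a$. $\blacksquare$

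**Remark 1.** Suppose that, for some $c>0$,
$$
\|\psi(k)\|^2\ge c\,\mu_k\qquad\text{for all }k. \tag{8}
$$
Choosing $a\le c$ then gives $\nu\equiv0$. Condition (8) holds in each of the following settings, where $\varepsilon>0$ is arbitrary.

- **(A)** Algorithm 1 is unmodified, and every nonzero $\phi(k)$ has norm at least $\varepsilon$.
- **(B)** The dead zone of Cao and Schwartz is restored: $\mu_k=0$ also whenever $\|\phi(k)\|\le\varepsilon$.
- **(C)** Step 2 is replaced by $\mu_k=\mu\|\psi(k)\|^2$, which needs no threshold.

Take $c=\varepsilon^2/(1+\varepsilon^2)$ in (A) and (B), and $c=1$ in (C). Settings (B) and (C) place no further restriction on the data.

**Remark 2.** Lemma 1(a) is contained in the proof of Corollary 1 of Lai and Bernstein (2024). For a constant gain, Lemma 1(b) gives the scalar-measurement case of the lower bound in their Theorem 3. Viewing $z^T\Omega z$ as a Schur complement, or shorted form, is classical (Anderson and Trapp, 1975). We claim no novelty for these facts. The point of (5) is that both inequalities can be read off from it, for variable gains and without inverting $\Omega$.

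### 3.2 RLS algorithm

Fix the outer forgetting factor $\lambda\in(0,1)$ and $P(0)=\gamma I$ with $\gamma>0$. The update law of Tsuruhara and Ito is
$$
\begin{aligned}
K(k)&=P(k)\Omega(k)\,[\lambda I+\Omega(k)P(k)\Omega(k)]^{-1},\\
\hat\theta(k+1)&=\hat\theta(k)-K(k)\,[\Omega(k)\hat\theta(k)-M(k)],\\
P(k+1)&=\lambda^{-1}[I-K(k)\Omega(k)]\,P(k).
\end{aligned} \tag{9}
$$
The following identities are standard (Goel et al., 2020, equations (8) and (14)). We include the proof for completeness.

**Lemma 2.** Every $P(k)$ is positive definite, and the information matrix $R(k)=P^{-1}(k)$ satisfies
$$
R(k+1)=\lambda R(k)+\Omega^2(k),\qquad
R(k)\tilde\theta(k)=\frac{\lambda^k}{\gamma}\,\tilde\theta(0). \tag{10}
$$

**Proof.** Assume $P(k)>0$ and omit the argument $k$. From $(\lambda R+\Omega^2)P\Omega=\Omega(\lambda I+\Omega P\Omega)$ we get $(\lambda R+\Omega^2)K=\Omega$. Hence
$$
(\lambda R+\Omega^2)(I-K\Omega)=\lambda R. \tag{11}
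$$
Multiplying (11) on the right by $P/\lambda$ gives $P(k+1)=(\lambda R+\Omega^2)^{-1}>0$. By (4) and (9), $\tilde\theta(k+1)=(I-K\Omega)\tilde\theta(k)$. So (11) also gives $R(k+1)\tilde\theta(k+1)=\lambda R(k)\tilde\theta(k)$, and induction completes the proof. $\blacksquare$

## 4. Stability analysis and discussion

The main theorem follows by keeping just one term of the recursion for $R$.

**Theorem 2.** Consider (1), (3) and (9) with an FE regressor. Let $k_e$, $a$ and $\nu$ be as in Theorem 1. Then $\|\tilde\theta(k)\|\le\|\tilde\theta(0)\|$ for all $k$, and
$$
\|\tilde\theta(k+1)\|\le\frac{\lambda^{k+1}}{\gamma a^2(1-\mu)^{2\nu(k)}}\,\|\tilde\theta(0)\|,\qquad k\ge k_e. \tag{12}
$$
In particular, the error converges globally exponentially:

(i) with rate $\lambda$, for every $\lambda\in(0,1)$, if (8) holds, and thus in each of the settings (A), (B) and (C);

(ii) with rate $\lambda/(1-\mu)^2$, without assuming (8), if $\lambda<(1-\mu)^2$.

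**Proof.** The first identity in (10) gives $R(k)\ge\lambda^k\gamma^{-1}I$. The eigenvalues of $\Omega^2(k)$ are the squares of those of $\Omega(k)$, so with (6) it also gives
$$
R(k+1)\ge\Omega^2(k)\ge a^2(1-\mu)^{2\nu(k)}I,\qquad k\ge k_e.
$$
Inserting these two bounds into the second identity in (10) yields the two estimates.

For (i), choose $a\le c$, so that $\nu\equiv0$. For (ii), use $\nu(k)\le k+1$. In either case Definition 2 holds with the stated rate $\rho$ and $C=\max\{\rho^{-k_e},\,1/(\gamma a^2)\}$. $\blacksquare$

**Remark 3.** No case covered by the original argument is lost. That argument needs a uniform positive lower bound on $\Omega(k)$ for large $k$. Whenever such a bound holds, for whatever reason, the proof above gives the rate $\lambda$. By (7), this includes every PE regressor, even if (8) fails.

The convergence proof is now complete. The original paper also states two-sided matrix bounds. We did not need them, but they follow from the same identity (5) and give uniformity in the initial time.

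**Corollary 1.** Consider the unmodified Algorithm 1 with $\mu>0$. Then $\Omega(k)\le\beta I$ for all $k$, where $\beta=n+1/\mu$. If FE and (8) hold and $a\le c$ is chosen as in Theorem 1, then for all $k\ge j\ge0$,
$$
\alpha_RI\le R(k)\le\beta_RI,\qquad
\|\tilde\theta(k)\|\le\frac{\beta_R}{\alpha_R}\,\lambda^{k-j}\|\tilde\theta(j)\|,
$$
where $\alpha_R=\min\{\lambda^{k_e}/\gamma,\,a^2\}$ and $\beta_R=1/\gamma+\beta^2/(1-\lambda)$.

**Proof.** Suppose that $\Omega(k)\le bI$ with $b\ge1/\mu$, and that $\mu_k=\mu$. The vector $z$ in (5) minimizes $w^T\Omega w$ on the line $x+\mathbb R\psi$, which contains $x_\perp$. Hence $z^T\Omega z\le b\|x_\perp\|^2$. Also, $(\psi^Tx)^2\le\|x_\parallel\|^2\le\mu b\|x_\parallel\|^2$. Thus (5) gives $\Omega(k+1)\le bI$.

Any other step either leaves $\Omega$ unchanged or raises its rank by adding $\psi\psi^T\le I$. The rank never falls, by Lemma 1(a), so it rises at most $n$ times. Starting from $b=1/\mu$, we obtain $\Omega(k)\le\beta I$.

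Summing the recursion in (10) gives $R(k)\le\beta_RI$. The lower bound was obtained in the proof of Theorem 2. Finally, (10) gives $R(k)\tilde\theta(k)=\lambda^{k-j}R(j)\tilde\theta(j)$, and the error bound follows. $\blacksquare$

## 5. Examples

We evaluate the unmodified algorithm analytically in two cases: (i) a decaying regressor and (ii) a sinusoidal input.

### 5.1 Conditions

**Case (i).** The plant is $y(k+1)=r\,y(k)$ with $y(0)=1$ and $0<r<\sqrt{1-\mu}$. Thus $n=1$, $\theta=r$ and $\phi(k)=r^k$. This regressor is bounded and FE. It never vanishes, so the convention for zero denominators plays no role.

**Case (ii).** This is the constant-parameter experiment of Tsuruhara and Ito, with $\phi(k)=[y(k),\,y(k-1),\,u(k),\,u(k-1)]^T$ and $u(k)=\sin(0.1k)$. They report that this regressor is FE but not PE.

### 5.2 Results and discussion

Case (i) shows that the range in Theorem 2(ii) cannot be enlarged.

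**Theorem 3.** Fix $n\ge1$, $\gamma>0$, $\mu\in[0,1)$ and $\lambda\in(0,1)$. The error of (9) with the unmodified Algorithm 1 converges globally exponentially for every FE regressor if and only if $\lambda<(1-\mu)^2$. If $\lambda>(1-\mu)^2$, the error need not even tend to zero.

**Proof.** Sufficiency is Theorem 2(ii). For necessity, put $q=1-\mu$ and first consider Case (i). The rank rises only at $k=0$, where $\Omega(0)=0$. Hence $\Omega(k+1)=q\,\Omega(k)+\psi^2(k)$ for all $k$, and
$$
\Omega(k)\le\sum_{i=0}^{k-1}q^{k-1-i}r^{2i}\le\frac{q^k}{q-r^2}. \tag{13}
$$
Solving (10) gives
$$
\tilde\theta(k)=\frac{\tilde\theta(0)}{1+\gamma S(k)},\qquad
S(k)=\sum_{i=1}^{k-1}\frac{\Omega^2(i)}{\lambda^{i+1}}
\le\frac{1}{\lambda(q-r^2)^2}\sum_{i=1}^{k-1}\Big(\frac{q^2}{\lambda}\Big)^{i}. \tag{14}
$$
Let $\tilde\theta(0)\ne0$. If $\lambda>q^2$, then $S(k)$ is bounded and the error stays away from zero. If $\lambda=q^2$, then $S(k)=O(k)$ and the error decays no faster than $1/k$.

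For $n>1$, take the regressors $e_2,\dots,e_n,\ e_1,\ re_1,\ r^2e_1,\dots$, where $e_1,\dots,e_n$ is the standard basis. This sequence is FE, and $\Omega(k)$ and $R(k)$ remain diagonal. The first diagonal entry of $\Omega(k)$ is the scalar sequence above, delayed by $n-1$ steps. For the first error coordinate, the sum in (14) is therefore delayed and multiplied by $\lambda^{-(n-1)}$, and the same conclusions hold. $\blacksquare$

For example, $\mu=\lambda=r=1/2$ and $\gamma=1$ give $S(k)\le32$. Then $|\tilde\theta(k)|\ge|\tilde\theta(0)|/33$ for all $k$.

Inequality (13) also locates the gap in the original proof. It shows that $\Omega(k)\to0$, so the lower bound in the lemma of Section 3.1 of Tsuruhara and Ito (2025) does not follow from FE. Without a dead zone, the algorithm forgets a fixed fraction at each step, however little information the new sample brings.

In Case (ii), for $k\ge1$,
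$$
\|\phi(k)\|^2\ge u^2(k)+u^2(k-1)=1-\cos(0.1)\cos(0.2k-0.1)\ge1-\cos(0.1)>0.
$$
This experiment therefore lies in setting (A). Given the reported FE property, Theorem 2(i) applies to it for every $\lambda\in(0,1)$, so the counterexample does not conflict with the published simulation.

## 6. CONCLUSIONS

Convergence of two-layered forgetting RLS follows from the completed square (5) and the error identity (10). For noise-free FE data and constant parameters, the rate is $\lambda$ for every outer forgetting factor, provided that (8) holds. A dead zone or the gain $\mu\|\psi(k)\|^2$ enforces (8) for all data. The unmodified algorithm satisfies it when the nonzero regressors are bounded away from zero. Under FE alone, the unmodified algorithm is guaranteed to converge exponentially precisely when $\lambda<(1-\mu)^2$.
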